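\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\SSW}{\mathrm{SS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}

\title{Optimal High-Dimensional Clustering via Nearest-Neighbor Edge Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor asymmetry clustering (NAC), proposed by Chen and Lin, scores partitions of a directed $k$-nearest-neighbor graph by two standardized edge counts, $Z_w$ and $Z_d$. Its existing guarantee replaces the counts by their expectations. We prove guarantees for the statistics computed from $N$ observations of a high-dimensional Gaussian location-scale mixture. Under location separation, the maximizer of $Z_w$ recovers every label at a separation within a constant factor of the information-theoretic limit, simultaneously for all $k$ with $k/N$ bounded away from $0$ and $1$. Under scale separation, maximizing $Z_d$ over both the partition and $k$ attains, for isotropic components, the optimal error exponent and the exact recovery threshold with its sharp constant. The search over $k$ is essential: with a prescribed $k$, the maximizer can be inconsistent although the population condition holds. We also show that no weight $\kappa$ makes the criterion $\max\{Z_w,\kappa Z_d\}$ consistent in both regimes, and we give a polynomial-time replacement that achieves both exact recovery guarantees.
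\end{abstract}

\section{Introduction}
\label{sec:intro}

High-dimensional groups can differ in where they are centered or in how widely they spread, and a directed nearest-neighbor graph records both kinds of difference. Graph-based two-sample tests exploit this through a weighted sum and a difference of the two within-sample edge counts \cite{CF,CCS,ChuChen}. Chen and Lin \cite{CL} maximize the standardized versions of these counts, $Z_w$ and $Z_d$, over unknown labels. Their main theorem states that, once the counts are replaced by conditional expectations, the true partition maximizes $Z_w$ if both clusters favor their own members, and maximizes $Z_d$ if both favor the same cluster. It leaves open whether the observed statistics have the same maximizers, and how much separation this takes.

An example shows that this is more than a question of concentration. Draw $N/2$ points from each of $\mathcal N_d(0,I)$ and $\mathcal N_d(0,2I)$, with $d$ very large, and take $k=N/4$. Every edge points into the first cluster, so the population condition for $Z_d$ holds in its strongest form. Nevertheless, the maximizer of $Z_d$ is inconsistent (Proposition~\ref{prop:limits}). Points of the first cluster with large norms receive few edges, and $Z_d$ groups them with the second cluster.

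Our main result is that the observed statistics do recover the clusters, at optimal separation, when the graph size is handled correctly. Table~\ref{tab:rates} lists the conditions in the two pure cases. The theorem also covers correlated coordinates and combined location-scale differences.

\begin{table}[h]
\centering
\caption{Conditions proved here for $\mathcal N_d(0,I)$ and $\mathcal N_d(\Delta,bI)$ under \eqref{eq:assume}, with $\zeta>0$ arbitrary. Apart from the constant $C_0$, they match the limits for methods that see the full data.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Setting & Criterion & Vanishing error & Exact recovery\\
\midrule
$b=1$ & $Z_w$, $k\asymp N$ & $\|\Delta\|^2\gg 1+\sqrt{d/N}$ & $\|\Delta\|^2\ge C_0(\log N+\sqrt{d\log N/N})$\\
$\Delta=0$ & $Z_d$, optimized over $k$ & $(b-1)^2d\gg1$ & $(b-1)^2d\ge(16+\zeta)\log N$\\
\bottomrule
\end{tabular}
\end{table}

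The closest earlier guarantee for these statistics is due to Lin and Chen \cite{UBSea}, who prove weak and strong consistency in the stochastic block model. There the edges are independent and expected degrees are constant within blocks. Both properties fail for nearest-neighbor graphs, which have hubs \cite{RNI}. Chen \cite{Chen26} derives the local testing power of the two statistics for $k=1$ and $d\asymp\log N$, with known labels. For graphs that join two points when their inner product exceeds a common threshold, Li and Schramm \cite{LS} prove almost exact recovery and Fernandez and Zhu \cite{FZ} prove exact recovery by semidefinite programming. At constant edge density, the separation required in \cite{FZ} has the same order as our location condition. That work also treats sparse graphs, but it assumes a common identity covariance and so contains no scale signal. With the full data, the location thresholds are known from \cite{Ndaoud,CY}, and optimal exponents for unequal covariances in low dimension from \cite{CZ}. Sarkar and Ghosh \cite{SG} prove perfect clustering of high-dimensional, small samples with a modified dissimilarity. We know of no earlier recovery guarantee for $Z_w$ or $Z_d$ on a nearest-neighbor graph.

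Section~\ref{sec:patterns} describes the model and its neighbor patterns. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:tuning} treats computation and the choice of $k$ and $\kappa$. The proofs are in the appendices.

\section{Nearest-neighbor patterns in the sample}
\label{sec:patterns}

Let $V=\{1,\dots,N\}$ consist of true clusters $V_1,V_2$ of sizes $m^*,n^*$. Let $g_1,\dots,g_N$ be independent $\mathcal N_d(0,\Sigma)$ vectors, and set
\[
X_i=g_i\quad(i\in V_1),\qquad X_i=\Delta+\sqrt b\,g_i\quad(i\in V_2).
\]
Only distances are used, so centering the first cluster at the origin is no restriction. Fix $\epsilon\in(0,1/4]$ and $K\ge2$. All other parameters may vary as $N\to\infty$, subject to
\begin{equation}
\label{eq:assume}
m^*,n^*\ge\epsilon N,\qquad K^{-1}I\preceq\Sigma\preceq KI,\qquad 1\le b\le K,\qquad \log^2N+\|\Delta\|^2\log N=o(d).
\end{equation}
The dimension may be much smaller or much larger than $N$, and the covariance $\Sigma_{ij}=0.1^{|i-j|}$ of \cite{CL} is allowed. We write ``whp'' for ``with probability tending to one.''

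Define the standardized location and scale signals, and their difference, by
\[
\nu=\sqrt{2\tr\Sigma^2},\qquad \delta=\frac{\|\Delta\|^2}{\nu},\qquad \tau=\frac{(b-1)\tr\Sigma}{\nu},\qquad \gamma=\tau-\delta.
\]
Put $b_1=1$, $b_2=b$, $z_1=\tau+\delta$ and $z_2=\tau-\delta$. Expand $\|X_i-X_j\|^2/\nu$ and drop the terms that depend only on $i$. This shows that a point $i\in V_a$ ranks the points $j\in V_c$, $c=1,2$, by the score
\begin{equation}
\label{eq:score}
y_{ij}=z_a\one\{c=2\}+b_c\xi_j+\sqrt{b_ab_c}\,U_{ij}+r_{ij},\qquad
\xi_j=\frac{\|g_j\|^2-\tr\Sigma}{\nu},\quad U_{ij}=-\frac{2g_i^\top g_j}{\nu}.
\end{equation}
Here $r_{ij}$ is a linear combination of $\Delta^\top g_i$ and $\Delta^\top g_j$ with coefficients $O(d^{-1/2})$.

When $\gamma<0$, the offsets $z_a$ lead each cluster to favor itself, which corresponds to symmetric enrichment (Pattern~1 of \cite{CL}). When $\gamma>0$, they lead both clusters to favor $V_1$, which corresponds to asymmetric enrichment (Pattern~2, or Pattern~3 after renaming the clusters). The term $\xi_j$ has variance one and is shared by all $i$. It therefore changes the in-degree of $j$ at leading order, however large $d$ is. A population analysis averages this term out, whereas the optimizer responds to it.

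\section{Recovery by the NAC statistics}
\label{sec:main}

Let $A$ be the adjacency matrix of the directed $k$-nearest-neighbor graph, and let $D_j$ be the in-degree of $j$. For any matrix $B$ write $B(S,T)=\sum_{i\in S,j\in T}B_{ij}$, and for any vector $w$ write $w(S)=\sum_{j\in S}w_j$. A candidate partition is a set $S$ with $m=|S|\ge2$ and $n=N-m\ge2$. Its mis-clustering rate is $\err(S)=\min_a|S\triangle V_a|/N$. With $R_1=A(S,S)$ and $R_2=A(S^c,S^c)$, the statistics of \cite{CL} are
\[
Z_w=\frac1{\sigma_w}\left\{\frac{(n-1)R_1+(m-1)R_2}{N-2}-\frac{(m-1)(n-1)kN}{(N-1)(N-2)}\right\},\qquad
Z_d=\frac{|R_1-R_2-k(m-n)|}{\sigma_d}.
\]
The permutation variances are
\begin{gather*}
\sigma_w^2=\frac{mn(m-1)(n-1)}{N(N-1)(N-2)(N-3)}\,\Gamma,\qquad
\sigma_d^2=\frac{mn}{N(N-1)}\sum_j(D_j-k)^2,\\
\Gamma=kN+\sum_{i,j}A_{ij}A_{ji}-\frac{\sum_j(D_j-k)^2}{N-2}-\frac{2k^2N}{N-1}.
\end{gather*}
A statistic with zero variance is left out of any maximization. Graph sizes range over the set $\cK$ of integers in $[\epsilon N,(1-\epsilon)N]$.

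\begin{theorem}[Recovery from the observed graph]
\label{thm:main}
Assume \eqref{eq:assume}. There is a constant $C_0=C_0(\epsilon,K)$ for which the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\gamma\le K$ and $\|\Delta\|^2\ge C_0(\log N+\sqrt{d\log N/N})$. Then whp, for all $k\in\cK$, the only maximizers of $Z_w$ are $V_1$ and $V_2$.
\item[(ii)] Suppose that $\gamma\le K$ and $\|\Delta\|^2/(1+\sqrt{d/N})\to\infty$. For any deterministic $k\in\cK$, let $\hat S$ maximize $Z_w$ subject to $m,n\ge\epsilon N$. Then $\err(\hat S)\to0$ in probability.
\item[(iii)] Suppose that $\gamma\to\infty$, and let $(\hat k,\hat S)$ maximize $Z_d$ over $k\in\cK$ and all partitions. Then $\hat k/m^*\to1$ in probability, and for every fixed $\zeta>0$, whp
\[
\err(\hat S)\le\exp\{-(1-\zeta)\gamma^2/8\}.
\]
In particular, $\err(\hat S)=0$ whp if $\gamma\ge\sqrt{(8+\zeta)\log N}$ for some fixed $\zeta>0$.
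\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Parts (i) and (ii) have the optimal order. Indeed, for $b=1$, $\Sigma=I$ and unknown means, Ndaoud \cite{Ndaoud} shows that the minimax error vanishes only if $\|\Delta\|^2/(1+\sqrt{d/N})\to\infty$. He also shows that the minimax threshold for exact recovery is $\|\Delta\|^2=4\{1+\sqrt{1+2d/(N\log N)}\}\log N$; see also \cite{CY}.

The constant $8$ in part (iii) is sharp. Take $\Delta=0$ and $\Sigma=I$, reveal $b$ and $m^*$, and draw $V_1$ uniformly. The posterior mode consists of the $m^*$ points of smallest norm. If $\tau^2\le(8-\zeta)\log N$, the tail estimate \eqref{eq:tail} below shows that $\max_{V_1}\xi_j$ and $-\min_{V_2}\xi_j$ are whp at least $(1-o(1))\sqrt{2\log N}$. Then $\max_{V_1}\xi_j>\tau+b\min_{V_2}\xi_j$, and the mode is wrong. Allowing label switching at most doubles the success probability, so every method fails whp. Similarly, for $1\ll\tau=O(\sqrt{\log N})$, estimate \eqref{eq:tail} shows that the best classifier between the two known laws, which thresholds the norm, has error $\exp\{-(1+o(1))\tau^2/8\}$.

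Shifts larger than \eqref{eq:assume} permits can be handled when $k<\min(m^*,n^*)$. Suppose that $d\gg\log^3N$ and $\delta-\tau\gg(1+\|\Delta\|/\sqrt d)\sqrt{\log N}$. By \eqref{eq:score} and \eqref{eq:good}, whp every point ranks its whole cluster first. The graph then coincides with the one obtained from the same $g_i$ with $b=1$ and $\sqrt{d\log N}\ll\|\Delta\|^2\ll d/\log N$. Hence the conclusion of (i) holds for these $k\in\cK$.

\section{Computation and tuning}
\label{sec:tuning}

NAC maximizes $M_{\kappa,k}=\max\{Z_w,\kappa Z_d\}$ over partitions and graph sizes, with default weight $\kappa=1.55$. Two examples with $\Sigma=I$, $m^*=n^*$ and $d\gg\log^2N$ show the roles of $k$ and $\kappa$:
\[
\begin{array}{ll}
\textbf{Scale example:}& \Delta=0,\quad b=2;\\[2pt]
\textbf{Location example:}& b=1,\quad C_0(\log N+\sqrt{d\log N/N})\le\|\Delta\|^2=o(\sqrt d).
\end{array}
\]
Theorem~\ref{thm:main} gives exact recovery in both. We call an estimator inconsistent if its mis-clustering rate does not tend to zero in probability.

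\begin{proposition}[Limits of tuning]
\label{prop:limits}
(a) In the scale example, let $k\in\cK$ satisfy $k/N\to\rho\ne1/2$. Whp every point ranks all of $V_1$ ahead of all of $V_2$, yet the maximizer of $Z_d$ is inconsistent.

(b) For every deterministic sequence $\kappa=\kappa_N>0$, the maximizer of $M_{\kappa,k}$ over $k\in\cK$ and all partitions is inconsistent in at least one of the two examples. For fixed $\kappa$, it is inconsistent in the scale example.
\end{proposition}

Part (b) is asymptotic and does not conflict with the simulations of \cite{CL}, where $N=100$. It arises because $Z_d\le\sqrt{N-1}$, while $Z_w$ can be of order $N$ at a wrong partition. We therefore choose between the statistics by asking whether the in-degrees are polarized. Let
\[
p_j=D_j/N,\qquad \Pi_k=\frac1N\sum_jp_j(1-p_j).
\]
The procedure has two branches.
\begin{enumerate}
\item If $\min_{k\in\cK}\Pi_k\le1/\log N$, return the joint maximizer of $Z_d$. By \eqref{eq:Zd} below, it is found by sorting the in-degrees for each $k$ and scanning the split points.
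\item Otherwise take $k=\lfloor N/2\rfloor$ and $\bar A_{ij}=A_{ij}-p_j$. The polynomial-time algorithm of Alon and Naor \cite{AN} finds sets $S,T$ for which $|\bar A(S,T)|$ is at least an absolute constant times its maximum. Starting from this $T$, apply the update $T\leftarrow\{i:\bar A(i,T)>0\}$ a total of $\lceil\log_2N\rceil+1$ times, and return $T$.
\end{enumerate}
The update is a graph version of the Lloyd-type refinement in \cite{Ndaoud}.

\begin{proposition}[Adaptive recovery in polynomial time]
\label{prop:adapt}
Assume \eqref{eq:assume}. The procedure returns the true partition whp if either the conditions of Theorem~\ref{thm:main}(i) hold, or $\gamma\ge\sqrt{(8+\zeta)\log N}$ for some fixed $\zeta>0$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Conclusion}

The two NAC statistics use only neighbor rankings, yet they recover Gaussian clusters at the optimal order of location separation and at the sharp threshold of scale separation. Our analysis requires $k$ proportional to $N$, and it does not identify the best $C_0$. For combined differences with $1\ll\gamma\le\sqrt{8\log N}$, we prove a vanishing error but do not determine when recovery is exact.

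\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout, $N$ is large and $L=\sqrt{2\log N}$. The constant $C$ may change from line to line. It depends only on $\epsilon$ and $K$, and also on $\zeta$ where $\zeta$ appears.

For $i\ne j$ let $W_{ij}=-g_i^\top g_j/(g_j^\top\Sigma g_j)^{1/2}$, which is standard normal given $g_j$. Gaussian and Bernstein tail bounds show that whp, for all $i\ne j$,
\begin{equation}
\label{eq:good}
|\xi_j|+|W_{ij}|\le CL,\qquad |r_{ij}|\le\frac{CL\|\Delta\|}{\sqrt d},\qquad
\left|\frac{g_j^\top\Sigma g_j}{\tr\Sigma^2}-1\right|\le\frac{CL}{\sqrt d}.
\end{equation}
On this event $U_{ij}=\sqrt2W_{ij}+O(L^2/\sqrt d)$, and $r_{ij}=o(1)$ by \eqref{eq:assume}.

We also need a tail estimate. Let $Y$ be a bounded linear combination of $\xi_j$ and $U_{ij}$ conditioned on $g_i$, or a bounded multiple of $U_{ij}$ conditioned on $g_j$. Assume that the conditioning vector satisfies the last bound in \eqref{eq:good}. Under the first conditioning, $\xi_j$ and $U_{ij}$ are uncorrelated and $\xi_j$ has variance $1$. Under either, $U_{ij}$ has variance $2+o(1)$. Diagonalizing $\Sigma$ writes $Y=\sum_s\{\alpha_s(Z_s^2-1)+\beta_sZ_s\}$, with independent standard normal $Z_s$ and $\max|\alpha_s|\le C/\sqrt d$. If the variance of $Y$ tends to $v>0$, then for $|\lambda|=O(L)=o(\sqrt d)$,
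\begin{equation}
\label{eq:mgf}
\log\mathbb Ee^{\lambda Y}=\sum_s\left\{-\tfrac12\log(1-2\lambda\alpha_s)-\lambda\alpha_s+\frac{\lambda^2\beta_s^2}{2(1-2\lambda\alpha_s)}\right\}=(1+o(1))\frac{v\lambda^2}2.
\end{equation}
Let $\ell\to\infty$ with $\ell=O(L)$. The G\"artner--Ellis theorem \cite{DZ}, applied to $Y/\ell$ at speed $\ell^2$, gives
\begin{equation}
\label{eq:tail}
\mathbb P(\pm Y>t)=\exp\{-t^2/(2v)+o(\ell^2)\},\qquad 0\le t\le C\ell.
\end{equation}
This is uniform in $t$ by monotonicity. It is uniform in the conditioning vector because it holds along every sequence of such vectors.

\subsection{The difference statistic: part (iii)}

Since every out-degree is $k$, we have $R_1-R_2=km+D(S)-kN$. Let $\SSW(k,S)$ be the within-group sum of squares of the numbers $p_j=D_j/N$ for the groups $S,S^c$, and let $\SSW_0(k)$ be their total sum of squares about the mean. The analysis-of-variance identity gives
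\begin{equation}
\label{eq:Zd}
Z_d^2=\frac{\{\sum_{j\in S}(D_j-k)\}^2}{\sigma_d^2}=(N-1)\left\{1-\frac{\SSW(k,S)}{\SSW_0(k)}\right\}.
\end{equation}
We show that $\SSW$ is small at $k=m^*$, and much larger at every $k$ that is far enough from $m^*$ to spoil the error rate.

\paragraph{Notation.}
By passing to subsequences, assume that $b$ converges. In \emph{Case I} the limit is $1$. In \emph{Case II} it exceeds $1$, and then $\gamma\asymp\sqrt d\gg L$. Take $\zeta$ so small that $(1+\zeta)^4<1+1/K$; it suffices to prove the error bound with $4\zeta$ in place of $\zeta$. Define
\begin{gather*}
\ell=\min\left\{\frac{\gamma}{2(1+\zeta)},(1+\zeta)L\right\},\qquad \ell'=(1+\zeta)\ell,\\
v_{ac}=\lim\frac{2b_a}{b_c},\qquad v_c=v_{1c}=\min_av_{ac}\ge\frac2K,\qquad Q_c(t)=N\exp\left\{-\frac{t^2}{2(1+v_c)}\right\}.
\end{gather*}
The choice of $\zeta$ ensures that
\begin{equation}
\label{eq:poly}
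Q_c(\ell),\quad Ne^{-\ell'^2/4},\quad Ne^{-(1+\zeta)\ell^2/(2+v_c)}\quad\text{are all at least }N^{1/C}.
\end{equation}
For $i\in V_a$ and $j\in V_c\setminus\{i\}$ put
\[
\xi_j'=(-1)^{c-1}\xi_j,\qquad Y_{ij}=(-1)^{c-1}\{\xi_j+\sqrt{b_a/b_c}\,U_{ij}+r_{ij}/b_c\}.
\]
Say that a family $(x_s)$ has \emph{type $v$} if, for both signs and uniformly in $0\le t\le C\ell$,
\[
1+\#\{s:\pm x_s>t\}=(1+Ne^{-t^2/(2v)})e^{o(\ell^2)}.
\]
Whp the following hold, uniformly in all indices:
\begin{itemize}
\item[(T1)] $(\xi_j')_{j\in V_c}$ has type $1$;
\item[(T2)] for $i\in V_a$, the family $(Y_{ij})_{j\in V_c\setminus\{i\}}$ has type $1+v_{ac}$;
\item[(T3)] for $j\in V_c$, the family $(Y_{ij}-\xi_j')_{i\in V_a\setminus\{j\}}$ has type $v_{ac}$.
\end{itemize}
To see this, first omit $r_{ij}$. Each count is then conditionally binomial, with mean $\mu$ determined by \eqref{eq:tail}. It lies between $\mu/2-C\log N$ and $2\mu+C\log N$ with probability at least $1-N^{-3}$. Take a union bound over indices and integer $t$. The logarithmic terms matter only when $\mu\le\log^2N$. In that case $\ell\asymp L$, so they are absorbed by $e^{o(\ell^2)}$. Rounding $t$ and restoring $r_{ij}$ change the exponents by $O(\ell)$. From now on we work on this event and \eqref{eq:good}, neither of which depends on $k$.

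Call a pair $(i,j)$, $i\ne j$, \emph{discordant} if $A_{ij}\ne\one\{j\in V_1\}$. Let $q_{ic}$ count the discordant pairs in row $i$ with $j\in V_c$, and put $e_j=|p_j-\one\{j\in V_1\}|$. Then $Ne_j$ is the number of discordant pairs in column $j$, plus $\one\{j\in V_1\}$. Choose $t_{i1}$ strictly between the $k$th and $(k+1)$th smallest scores in row $i\in V_a$, and set $t_{i2}=(z_a-t_{i1})/b$. By \eqref{eq:score}, for $j\in V_c$,
\[
(i,j)\text{ is discordant}\iff Y_{ij}>t_{ic},\qquad\text{and}\qquad \max_ct_{ic}\ge\frac\gamma{1+b}.
\]
In Case I all $v_{ac}$ equal $2$, so (T2) gives $\min_cq_{ic}\le Ne^{-\ell'^2/6+o(\ell^2)}$. In Case II, \eqref{eq:good} gives $\min_cq_{ic}=0$. Put $q_1=(m^*-k)_+$ and $q_2=(k-m^*)_+$. Since $q_{i1}-q_{i2}=m^*-k-\one\{i\in V_1\}$, in both cases
\begin{equation}
\label{eq:q}
|q_{ic}-q_c|\le1+\min(q_{i1},q_{i2})=o(Q_c(\ell)).
\end{equation}

\paragraph{Step 1: the graph size $k=m^*$.}
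In Case II, each row has at most one discordant pair, so $\sum e_j^2\le\sum e_j\le2$.

In Case I, $q_{ic}\le Ne^{-\ell'^2/6+o(\ell^2)}$ for both $c$, so (T2) gives $t_{ic}\ge\ell'-o(\ell)$. Let $\bar\xi_j$ be $\xi_j'$ truncated to $[0,\ell']$. By (T3) and \eqref{eq:poly}, $e_j\le\exp\{-(\ell'-\bar\xi_j)^2/4+o(\ell^2)\}$. Grouping the $\bar\xi_j$ into unit intervals and using (T1), we get
\[
\sum_je_j^2\le e^{o(\ell^2)}\max_{0\le u\le\ell'}(1+Ne^{-u^2/2})e^{-(\ell'-u)^2/2}\le Ne^{-\ell'^2/4+o(\ell^2)}.
\]
Thus in both cases, and for $c=1,2$,
\begin{equation}
\label{eq:upper}
\SSW(m^*,V_1)\le\sum_je_j^2\le N\exp\left\{-\frac{(1+\zeta)\ell^2}{2+v_c}\right\},\qquad
\Pi_{m^*}\le\frac1N\sum_je_j\le e^{-\ell^2/6}.
\end{equation}
The last inequality uses $\sum e_j\le1+\max_i(q_{i1}+q_{i2})$. Since $\sum e_j^2=o(N)$, we have $\SSW_0(m^*)\ge N/C$, while $\SSW_0(k)\le N$ for every $k$. By \eqref{eq:Zd},
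\begin{equation}
\label{eq:compare}
\SSW(\hat k,\hat S)\le C\,\SSW(m^*,V_1).
\end{equation}

\paragraph{Step 2: graph sizes far from $m^*$.}
Suppose that $k\in\cK$ has $q_c\ge Q_c(\ell)$ for some $c$. Write $q_c=Q_c(t)$ with $0\le t\le\ell$. By \eqref{eq:q}, $q_{ic}=(1+o(1))q_c$. We claim that
\begin{equation}
\label{eq:thresholds}
t_{ic}=t^{(a)}+o(\ell)\quad(i\in V_a),\qquad\text{where }t^{(a)}=t\sqrt{\frac{1+v_{ac}}{1+v_c}}\ge t^{(1)}=t.
\end{equation}
Fix any $\omega>0$. By (T2) and \eqref{eq:poly}, the number of $j\in V_c$ with $Y_{ij}>t^{(a)}+\omega\ell$ is $o(q_c)$. If $t^{(a)}\ge\omega\ell$, the number with $Y_{ij}>t^{(a)}-\omega\ell$ is much larger than $q_c$. If $t^{(a)}<\omega\ell$, note that row $i$ has at least $\min(k,N-k)-o(N)\ge\epsilon N/2$ nondiscordant pairs in $V_c$, while only $o(N)$ of the $Y_{ij}$ lie below $-\omega\ell$. In either case $|t_{ic}-t^{(a)}|\le2\omega\ell$, which proves \eqref{eq:thresholds}.

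We now find three groups of points whose in-degrees cannot be fitted by two centers. For a small constant $\omega>0$ define
\[
u_s=\frac{2t}{2+v_c}-s\omega\ell\quad(s=0,1,2,3),\qquad I_s=\min_a\frac{(t^{(a)}-u_s)^2}{2v_{ac}}.
\]
Since $u_0\le t$, we have $I_{s+1}-I_s\ge\omega^2\ell^2/C$. Also, $u_0^2/2+(t-u_0)^2/v_c=t^2/(2+v_c)$. Hence, if $\omega$ is small enough in terms of $\zeta$ and $K$,
\begin{equation}
\label{eq:levels}
\max_s\frac{u_s^2}2+2I_3\le\frac{(1+\zeta/2)\ell^2}{2+v_c}\le(1-1/C)\log N.
\end{equation}
Subtract the counts (T1) at $|u_s|$ and $|u_s|+\omega_N\ell$, with the appropriate sign and with $\omega_N\to0$ slowly. For $s=1,2,3$ this yields disjoint sets $J_s\subset V_c$ with
\[
|J_s|\ge Ne^{-u_s^2/2-o(\ell^2)},\qquad \xi_j'=u_s+o(\ell)\quad(j\in J_s).
\]
By \eqref{eq:thresholds} and (T3), $e_j=e^{-I_s+o(\ell^2)}$ on $J_s$. In both counts, \eqref{eq:levels} allows us to drop the added ones in the definition of type.

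Form $\min_s|J_s|$ disjoint triples, each with one point from every $J_s$. Within a triple, any two values of $p_j$ differ by at least $e^{-I_3-o(\ell^2)}$. Every partition puts two points of each triple in the same group, and they contribute at least half their squared difference to $\SSW$. Therefore, for every $S$,
\[
\SSW(k,S)\ge N\exp\left\{-\frac{(1+\zeta/2)\ell^2}{2+v_c}-o(\ell^2)\right\}.
\]
By \eqref{eq:upper} and \eqref{eq:compare}, such a $k$ cannot be $\hat k$.

\paragraph{Step 3: the selected partition.}
At $k=\hat k$ we now have $q_c<Q_c(\ell)=o(N)$ for both $c$, so $\hat k/m^*\to1$. By \eqref{eq:q}, $q_{ic}\le2Q_c(\ell)$, and (T2) gives $t_{ic}\ge\ell-o(\ell)$ for all $i$ and $c$. Call $j$ \emph{typical} if $\xi_j'\le(1-\zeta/2)\ell$. By (T1), all but $o(N)$ points are typical. By (T3), $e_j=o(1)$ uniformly over typical points.

Since $\SSW(\hat k,\hat S)=o(N)$, all but $o(N)$ of the $p_j$ are within $o(1)$ of their group mean. The two means are therefore $o(1)$ and $1-o(1)$, and both groups have at least $\epsilon N/2$ points. Moving a point to a strictly nearer mean decreases $\SSW$. So every typical point is correctly assigned, up to label switching.

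By \eqref{eq:tail}, the expected number of atypical points is $N\exp\{-(1-\zeta/2)^2\ell^2/2+o(\ell^2)\}$. If $\ell=(1+\zeta)L$, this tends to zero. Otherwise it is at most $N\exp\{-(1-3\zeta-o(1))\gamma^2/8\}$. Markov's inequality gives the error bound. Exact recovery follows when that bound is below $1/N$. \qed

\subsection{The weighted statistic: part (i)}

For a matrix $B$ with zero diagonal, define
\[
F_B(S)=\frac{B(S,S)}{m-1}+\frac{B(S^c,S^c)}{n-1}-\frac{B(V,V)}{N-1},\qquad \phi(m)=\sqrt{\Big(1-\frac1m\Big)\Big(1-\frac1n\Big)}.
\]
The map $B\mapsto F_B$ is linear, and it vanishes when $B_{ij}=f_i+f_j'$ for $i\ne j$. The definition of $Z_w$ becomes
\begin{equation}
\label{eq:Zw}
Z_w=\phi(m)F_A(S)\sqrt{\frac{N(N-1)(N-3)}{(N-2)\Gamma}}.
\end{equation}
Call a matrix $E$ \emph{$\eta$-flat} if, for all $S,T\subset V$, $i\in V$ and $a\in\{1,2\}$,
\[
|E(S,T)|\le\eta N\max(|S|,|T|),\qquad |E(i,V_a)|\le\eta N,\qquad |E(V_a,i)|\le\eta N.
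\]
Define
\[
P_a(j)=A(V_a,j)/|V_a|,\qquad w=P_1-P_2,\qquad \theta=w(V_1)/N.
\]
Let $E$ have zero diagonal and entries $E_{ij}=A_{ij}-P_a(j)$ for $i\in V_a$, $j\ne i$. The first lemma is deterministic and allows unequal in-degrees within clusters.

\begin{lemma}
\label{lem:det}
Let $\eta\ge1/N$. Suppose that $E$ is $\eta$-flat, that $w_j\ge-\eta$ on $V_1$, and that $w_j\le\eta$ on $V_2$. If $\theta/\eta$ exceeds a constant depending only on $\epsilon$, then $\Gamma>0$ and the only maximizers of $Z_w$ are $V_1$ and $V_2$.
\end{lemma}

\begin{proof}
Let $S\notin\{V_1,V_2\}$, and put $\alpha=|S\cap V_1|/m$ and $\beta=|S^c\cap V_1|/n$. Replacing $S$ by $S^c$ if necessary, assume that $\alpha\ge\beta$. With $h=|S\triangle V_1|\ge1$,
\begin{equation}
\label{eq:ab}
0\le\alpha-\beta=1-\frac{|S\setminus V_1|}m-\frac{|V_1\setminus S|}n\le1-\frac hN.
\end{equation}
Also $1-\alpha$ and $\beta$ are at most $Ch/N$. This is trivial if $h\ge\epsilon N/2$, and otherwise it follows from $m,n\ge\epsilon N/2$.

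We have $F_A=F_B+F_E$, where $B_{ij}=\one\{i\in V_1\}w_j$ for $i\ne j$. Direct counting gives
\[
\frac{B(S,S)}{m-1}=\alpha w(S)+\frac{\alpha w(S\cap V_2)-(1-\alpha)w(S\cap V_1)}{m-1}.
\]
Since $|w_j|\le1$, the last term is at most $4\alpha(1-\alpha)$ in absolute value. The same holds for $S^c$ with $\beta$. Using $w(V)=0$, $w(S)\le\theta N+\eta h$ and \eqref{eq:ab}, we obtain
\[
F_B(S)-F_B(V_1)=(\alpha-\beta)w(S)-\theta N+O(h/N)\le-(\theta-C\eta)h.
\]

Next we check that $|F_E(S)-F_E(V_1)|\le C\eta h$. Flatness gives $|F_E|\le C\eta N$ for every partition, which suffices if $h\ge\epsilon N/2$. For smaller $h$, expand $\one_S=\one_{V_1}+\one_{S\setminus V_1}-\one_{V_1\setminus S}$ to get $|E(S,S)-E(V_1,V_1)|\le6\eta Nh$. Combine this with $|E(V_1,V_1)|\le\eta N^2$ and $|(m-1)^{-1}-(m^*-1)^{-1}|\le Ch/N^2$, and argue likewise for $S^c$.

Hence $F_A(S)\le F_A(V_1)-(\theta-C\eta)h$. Moreover $F_A(V_1)=\theta N+O(\eta N)$ lies in $(0,CN]$. The weighted count at $V_1$ thus differs from its permutation mean, so $\Gamma>0$. Finally, $\phi(m)/\phi(m^*)\le1+Ch/N^2$. For $h\ge\epsilon N/2$ this follows from $\phi\le1$ and $\phi(m^*)\ge1-C/N$, and for smaller $h$ from the mean value theorem. If $F_A(S)\le0$, there is nothing left to prove. Otherwise $\phi(m)F_A(S)/\phi(m^*)\le F_A(S)+Ch/N<F_A(V_1)$.
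\end{proof}

The second lemma controls the dependence between edges. It uses decoupling, which is also the starting point of \cite{FZ}, together with the following case of \cite[Theorem~1]{CDP}. If $(W_j)$ is a centered Gaussian vector with unit variances and covariance matrix at most $\Lambda I$, then for nonnegative measurable $f_j$,
\begin{equation}
\label{eq:holder}
\mathbb E\prod_jf_j(W_j)\le\prod_j\{\mathbb Ef_j(W_j)^\Lambda\}^{1/\Lambda}.
\end{equation}
Let $\psi(t)=\Phi(t/\sqrt2)$, where $\Phi$ is the standard normal distribution function, and define
\[
\eta=\frac L{\sqrt N}+\frac{L(L+\|\Delta\|)}{\sqrt d},\qquad
E^t_{ij}=\one\{\xi_j+\sqrt2W_{ij}\le t\}-\psi(t-\xi_j)\quad(i\ne j),\qquad E^t_{ii}=0.
\]

\begin{lemma}
\label{lem:flat}
Whp, for all $t\in\mathbb R$, the matrix $E^t$ is $C\eta$-flat and $\max_{S,T}|E^t(S,T)|\le CN^2(N^{-1/2}+d^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\Lambda=C(1+N/d)$. For $J\subset V$, let $\mathcal G_J$ be the event that the Gram matrix of the unit vectors $\Sigma^{1/2}g_j/\|\Sigma^{1/2}g_j\|$, $j\in J$, has norm at most $\Lambda$. A standard Gaussian $d\times N$ matrix has norm at most $2(\sqrt d+\sqrt N)$ whp. Together with \eqref{eq:good}, this shows that $\mathcal G_V$ holds whp. Also $\mathcal G_V\subset\mathcal G_J$.

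Given $(g_j)_{j\in J}$, the vectors $(W_{ij})_{j\in J}$ for $i\notin J$ are independent and centered Gaussian, and their covariance is this Gram matrix. On $\mathcal G_J$, inequality \eqref{eq:holder} and Hoeffding's lemma give
\[
\mathbb E\big[\exp\{4\lambda E^t(S\setminus J,T\cap J)\}\mid(g_j)_{j\in J}\big]\le\exp(2\lambda^2\Lambda|S||T|),\qquad\lambda\in\mathbb R.
\]
Now $E^t(S,T)$ is the average of $4E^t(S\setminus J,T\cap J)$ over all $J\subset V$. By Jensen's inequality, $\mathbb E[\one_{\mathcal G_V}e^{\lambda E^t(S,T)}]$ obeys the same bound. Hence
\[
\mathbb P\{\mathcal G_V,\ |E^t(S,T)|>x\}\le2\exp\{-x^2/(8\Lambda|S||T|)\}.
\]
Take a union bound over the $4^N$ pairs $(S,T)$, separately over the $4N$ row and column sums, and over the multiples $t$ of $1/N$ in $[-N,N]$. Since $\eta^2N\ge\Lambda\log N/C$, all the claimed bounds hold on this grid. Both terms of $E^t_{ij}$ increase with $t$ and $\psi$ is $1$-Lipschitz, so intermediate values of $t$ cost at most $|S||T|/N$. For $|t|>N$, every entry is at most $1/N$ in absolute value by \eqref{eq:good}.
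\end{proof}

We now verify the hypotheses of Lemma~\ref{lem:det}. We work on the events of \eqref{eq:good} and Lemma~\ref{lem:flat}, and on the event that $\sum_{j\in V_c}\xi_j^2\le2|V_c|$ for $c=1,2$. These hold whp and do not depend on $k$. Put $\bar\delta=\min(\delta,1)$. Since $\eta\to0$, the separation condition gives $\eta\le C\bar\delta/\sqrt{C_0}$. The condition $\gamma\le K$ gives
\begin{equation}
\label{eq:b}
b-1\le(K\nu+\|\Delta\|^2)/\tr\Sigma\le C(1+\|\Delta\|)/\sqrt d.
\end{equation}
Therefore $|y_{ij}-y^0_{ij}|\le C\eta$, where $y^0_{ij}=z_a\one\{j\in V_2\}+\xi_j+\sqrt2W_{ij}$ for $i\in V_a$.

\paragraph{Flatness.}
Let $H_c(t)=\sum_{j\in V_c}\psi(t-\xi_j)$. For $0<x<N$, let $t(z,x)$ solve $H_1(t)+H_2(t-z)=x$. Set $t_a=t(z_a,k)$ and $t_a^\pm=t(z_a,k\pm C_1\eta N)$. For $i\in V_a$ define, with zero diagonals,
\[
A^0_{ij}=\one\{y_{ij}^0\le t_a\},\qquad A^\pm_{ij}=\one\{y^0_{ij}\le t_a^\pm\},\qquad P_a^0(j)=\psi(t_a-z_a\one\{j\in V_2\}-\xi_j).
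\]
By Lemma~\ref{lem:flat}, the number of $j$ with $y^0_{ij}\le t$ is $H_1(t)+H_2(t-z_a)+O(\eta N)$, and the main term is $N$-Lipschitz in $t$. For a large constant $C_1=C_1(\epsilon,K)$, row $i$ therefore has fewer than $k$ true scores below $t_a^-+C\eta$ and more than $k$ below $t_a^+-C\eta$. Thus
\begin{equation}
\label{eq:sandwich}
A^-\le A\le A^+\quad\text{entrywise},\qquad \sum_j|A_{ij}-A^0_{ij}|\le\sum_j(A^+_{ij}-A^-_{ij})\le C\eta N.
\end{equation}
For $S\subset V_a$ and $i\in V_a$, Lemma~\ref{lem:flat} now gives
\[
\big|A(S,T)-|S|P_a^0(T)\big|\le C\eta N\max(|S|,|T|),\qquad |A(i,V_c)-P_a^0(V_c)|\le C\eta N.
\]
Taking $S=V_a$ shows that $|P_a(T)-P_a^0(T)|\le C\eta N$ for all $T$, so both bounds also hold with $P_a$ in place of $P_a^0$. Finally, $|E(V_a,j)|\le1$ by the definition of $P_a$. Hence $E$ is $C\eta$-flat.

\paragraph{Signal.}
Let $f(z)=H_1(t(z,k))$. Implicit differentiation gives
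\[
\partial_zt=\frac{H_2'}{H_1'+H_2'}\in(0,1),\qquad f'=\frac{H_1'H_2'}{H_1'+H_2'}>0,
\]
with $H_1'$ evaluated at $t$ and $H_2'$ at $t-z$. The bound on $\sum\xi_j^2$ implies that $H_c'\ge N/C$ on bounded intervals. Since $k\in\cK$, it also implies that $|t(z,k)|\le C$ for $|z|\le K+2$. So $f'\ge N/C$ for such $z$. The interval $[z_2,z_1]$ contains $[z_0,z_0+\bar\delta]$, where $z_0=\max(\gamma,0)\le K$. Hence
\begin{equation}
\label{eq:signal}
H_1(t_1)-H_1(t_2)=H_2(t_2-z_2)-H_2(t_1-z_1)\ge N\bar\delta/C.
\end{equation}
The left side is $P_1^0(V_1)-P_2^0(V_1)=\theta N+O(\eta N)$. For large $C_0$ we conclude that $\theta\ge\bar\delta/C$, and $\theta/\eta$ is as large as we wish.

\paragraph{Signs.}
Replacing $t_a$ by $t_a^\pm$ changes each of $H_1(t_a)$ and $H_2(t_a-z_a)$ by at most $C_1\eta N$. For large $C_0$, \eqref{eq:signal} therefore implies $t_1^->t_2^+$ and $t_2^--z_2>t_1^+-z_1$. For $j\in V_1$, \eqref{eq:sandwich} and the column bounds of Lemma~\ref{lem:flat} give
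\[
w_j\ge\psi(t_1^--\xi_j)-\psi(t_2^+-\xi_j)-C\eta\ge-C\eta.
\]
In the same way $w_j\le C\eta$ on $V_2$. Lemma~\ref{lem:det}, with $C\eta$ in place of $\eta$, proves part (i). \qed

\subsection{The weighted statistic: part (ii)}

Let $\eta'=N^{-1/2}+(1+\|\Delta\|)/\sqrt d$, so that $\eta'=o(\bar\delta)$. Define $t_a$, $A^0$ and $P_a^0$ as above, but with $\mathbb EH_c$ in place of $H_c$. The thresholds are now deterministic. Since $\mathbb E\xi_j^2=1$, the proof of \eqref{eq:signal} applies to $\mathbb EH_c$. Thus $w^0=P_1^0-P_2^0$ is positive on $V_1$ and negative on $V_2$. By independence of the $\xi_j$,
\[
w^0(V_1)\ge N\bar\delta/C-O_P(\sqrt N),\qquad P_a^0(V)=k+O_P(\sqrt N).
\]

Let $A^1_{ij}=\one\{y_{ij}\le t_a\}$ for $i\in V_a$ and $j\ne i$. Given $g_j$, the difference $y_{ij}-y_{ij}^0$ is affine in $g_i$. Write it as $\beta_0+\beta_1W_{ij}+\beta_2W'$, with $W'$ standard normal and independent of $W_{ij}$. By \eqref{eq:score} and \eqref{eq:b}, $\mathbb E(|\beta_0|+|\beta_1|+|\beta_2|)\le C\eta'$. Given $g_j$ and $W'$, the probability that $A^1_{ij}\ne A^0_{ij}$ is at most $C(|\beta_0|+|\beta_1|+|\beta_2W'|)$, because $\Phi'(x)$ and $x\Phi'(x)$ are bounded. So the entrywise $\ell_1$ norm satisfies $\|A^1-A^0\|_1=O_P(\eta'N^2)$.

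In each row, the neighbor sets of $A$ and $A^1$ are nested. Hence
\[
\|A-A^1\|_1=\sum_i|A^1(i,V)-k|\le\|A^1-A^0\|_1+\sum_i|A^0(i,V)-k|=O_P(\eta'N^2).
\]
In the last step we split the rows by the sign of $A^0(i,V)-k$ and use the second bound of Lemma~\ref{lem:flat}. The same bound now gives, uniformly in $S$ and $T$,
\[
A(S,T)=\sum_a|S\cap V_a|P_a^0(T)+O_P(\eta'N^2).
\]
When $m,n\ge N/C$, the identity $A(S^c,S^c)=kn-A(S^c,S)$ yields
\begin{equation}
\label{eq:avg}
F_A(S)=\frac{A(S,S)}m-\frac{A(S^c,S)}n+O(1),
\end{equation}
and $\phi(m)=1+O(1/N)$. Therefore $\phi(m)F_A(S)=(\alpha-\beta)w^0(S)+O_P(\eta'N)$ uniformly over admissible $S$. Label $\hat S$ so that $\alpha\ge\beta$. By \eqref{eq:ab} and the signs of $w^0$, its main term is at most $(1-h/N)w^0(V_1)$. Comparison with $S=V_1$ gives $h/N=O_P(\eta'/\bar\delta)=o_P(1)$. \qed

\section{Proofs for Section~\ref{sec:tuning}}
\label{app:props}

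\subsection{Proof of Proposition~\ref{prop:limits}}

Fix any deterministic sequence tending to zero, and call $S$ \emph{nearly correct} if $\err(S)$ is at most this sequence. It suffices to show that whp, along a subsequence, no nearly correct partition is a maximizer.

\paragraph{Part (a).}
Here $\tau=\sqrt{d/2}\gg L$, so the claim about rankings follows from \eqref{eq:score} and \eqref{eq:good}. Suppose that $\rho<1/2$. A point $i\in V_a$ selects the $k$ points $j\in V_1$ with the smallest $\xi_j+\sqrt{b_a}U_{ij}$. By \eqref{eq:mgf}, the conditional law of $(\xi_j,U_{ij})$ given $g_i$ tends to $\mathcal N(0,1)\otimes\mathcal N(0,2)$. Hoeffding's inequality shows that whp all row thresholds are $t_a+o(1)$, where $t_a=\sqrt{1+2b_a}\,\Phi^{-1}(2\rho)$. Applying it to the columns gives, uniformly in $j$,
\[
p_j=\frac12\sum_a\Phi\left(\frac{t_a-\xi_j}{\sqrt{2b_a}}\right)+o(1)\quad(j\in V_1),\qquad p_j=0\quad(j\in V_2).
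\]
A fixed positive fraction of $V_1$ therefore has $p_j<\rho/2$. A nearly correct partition has group means $2\rho+o(1)$ and $o(1)$, and it puts one of these points in the first group. Moving that point decreases $\SSW$, and so increases $Z_d$. For $\rho>1/2$, apply the same argument to $1-p_j$ and to the points of $V_2$ that each row omits.

\paragraph{Part (b).}
We first prove that, for every $k$ and every partition with $m,n\ge N/4$,
\begin{equation}
\label{eq:self}
|Z_w|\le C\sqrt{N|F_A(S)|}.
\end{equation}
Let $B=A+A^\top$. Its $U$-centered version \cite{SR} has zero diagonal and off-diagonal entries
\[
\tilde B_{ij}=B_{ij}-\frac{B(i,V)+B(j,V)}{N-2}+\frac{B(V,V)}{(N-1)(N-2)}.
\]
Its rows sum to zero, and expansion gives $\sum\tilde B_{ij}^2=\sum\tilde B_{ij}B_{ij}=2\Gamma$. For distinct $i,j,i',j'$, the contrast $\chi=B_{ij}-B_{ij'}-B_{i'j}+B_{i'j'}$ is an integer, and it is unchanged when $B$ is replaced by $\tilde B$. Its sum over $i',j'$ is $(N-1)(N-2)\tilde B_{ij}$. Since $|\chi|\le\chi^2$,
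\[
\|\tilde B\|_1\le CN^{-2}\sum\chi^2\le C\Gamma.
\]
As $F_A=F_{\tilde B}/2$, we get $|F_A(S)|\le C\Gamma/N$. Substituting this into \eqref{eq:Zw} proves \eqref{eq:self}.

In the scale example, $A(i,V_1)=\min(k,m^*)+O(1)$ for all $i$ and $k$. In the location example $z_a\to0$. So \eqref{eq:sandwich} and Lemma~\ref{lem:flat} give, uniformly in $i$, $j$ and $k\in\cK$,
\begin{equation}
\label{eq:loc}
A(i,V_1)=H_1(t)+o(N),\qquad p_j=\psi(t-\xi_j)+o(1),\qquad\text{where }t=t(0,k)=O(1).
\end{equation}
In both examples, \eqref{eq:avg} gives $F_A(S)=o(N)$ for nearly correct $S$. By \eqref{eq:self}, $Z_w=o(N)$ uniformly over such $S$ and $k\in\cK$. Along a subsequence, either $\kappa=o(\sqrt N)$ or $\kappa/\sqrt N$ is bounded away from zero.

Suppose that $\kappa=o(\sqrt N)$, and consider the scale example. Since $Z_d\le\sqrt N$, nearly correct partitions have $M_{\kappa,k}=o(N)$. Take $k=\lceil N/4\rceil$ and $S_0=\{j\in V_1:\xi_j\le0\}$. As in part (a), uniformly over $i\in V_a$, the ratio $A(i,S_0)/m^*$ tends to the Gaussian orthant probability
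\[
\pi_a=\frac14+\frac1{2\pi}\arcsin\frac1{\sqrt{1+2b_a}}.
\]
We have $\pi_1>\pi_2$, and $V_2$ makes up a fraction $2/3+o(1)$ of $S_0^c$. By \eqref{eq:avg}, $F_A(S_0)=(\pi_1-\pi_2)N/3+o(N)$. Since $\Gamma\le2N^2$, this partition has $Z_w\ge N/C$, and it beats every nearly correct one.

Suppose instead that $\kappa/\sqrt N$ is bounded away from zero, and consider the location example. The empirical law of the $\xi_j$ tends to $\mathcal N(0,1)$ in each cluster. By \eqref{eq:loc}, $\SSW_0(k)\asymp N$. The between-group sum of squares is $o(N)$ for nearly correct partitions, and it is of order $N$ for $\{j:\xi_j\le0\}$. By \eqref{eq:Zd}, the former have $M_{\kappa,k}=o(\kappa\sqrt N)$, while the latter has $M_{\kappa,k}\ge\kappa\sqrt N/C$. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

If $\gamma\ge\sqrt{(8+\zeta)\log N}$, then $\ell\asymp L$, and \eqref{eq:upper} gives $\Pi_{m^*}\le N^{-1/C}$ whp. The first branch is taken, and Theorem~\ref{thm:main}(iii) applies.

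Now assume the conditions of Theorem~\ref{thm:main}(i), and use the notation of its proof. We claim that, for all $k\in\cK$,
\begin{equation}
\label{eq:branch}
\Pi_k\ge1/C,\qquad \max_j|w_j|\le C\theta.
\end{equation}
If $\delta\ge1$, then $\theta\ge1/C$, which gives the second bound. The first follows by summing
\[
p_j(1-p_j)\ge\epsilon^2\max_aP_a(j)\,\{1-\min_aP_a(j)\}\ge\epsilon^2|w_j|.
\]
If $\delta<1$, then $z_a$ and $t_a^\pm$ are bounded, $|t_a^\pm-t_a|\le C\eta$, and $0<t_1-t_2<z_1-z_2=2\delta$. The column bounds and \eqref{eq:sandwich} give $|w_j|\le C\delta\le C\theta$. They also give $p_j(1-p_j)\ge1/C$ whenever $|\xi_j|\le2$, which holds for at least half the points. This proves \eqref{eq:branch}, so the second branch is taken.

Write $\bar A_{ij}=(\one\{i\in V_1\}-m^*/N)w_j+E'_{ij}$. The matrix $E'$ differs from $E$ only by a bounded diagonal, so it is $C\eta$-flat. For large $C_0$ we have $\bar A(V_1,V_1)\ge\theta N^2/C$. The initial sets thus satisfy $|\bar A(S,T)|\ge\theta N^2/C$, and flatness gives $|w(T)|\ge\theta N/C_2$ for a constant $C_2\ge2$. The remaining argument is symmetric in the two clusters, and exchanging them changes the sign of $w$. So assume that $w(T)\ge\theta N/C_2$.

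Let $T'$ be the updated set, and put $h=|T\triangle V_1|$. Let $J$ be either $V_1\setminus T'$ or $V_2\cap T'$. For $i\in J$, the numbers $E'(i,T)$ have a common sign and absolute value at least $\epsilon w(T)$. Expanding $T$ around $V_1$ and using flatness, we get
\[
\epsilon\theta N|J|/C_2\le|E'(J,T)|\le C\eta N(|J|+h).
\]
For large $C_0$ this gives $|T'\triangle V_1|\le C(\eta/\theta)h\le h/2$. By \eqref{eq:branch}, it also gives $w(T')\ge\theta N-C\eta N\ge\theta N/C_2$. The argument can therefore be repeated, and after $\lceil\log_2N\rceil+1$ updates we have $T=V_1$. \qed

\end{document}
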